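# An Approximation Scheme for the Clustered Traveling Salesman and Stacker Crane Problems in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized polynomial-time approximation scheme for the clustered traveling salesman problem in metrics of fixed doubling dimension. Clusters may be nested to any depth, and each may carry a list of permitted pairs of start and end vertices. The scheme therefore covers the four classical variants of the problem, as well as the stacker crane problem. If no ends are prescribed, the clusters may overlap arbitrarily. The main step shows that, in such metrics, directed tours that are balanced up to a short forest form an almost convex set.

## 1 Introduction

Let $V$ be a set of vertices with symmetric distances $l(u,v)$ obeying the triangle inequality, and let certain subsets of $V$ be designated as *clusters*. The *clustered traveling salesman problem* (CTSP) asks for a shortest tour that passes through each cluster without interruption. For clusters that partition $V$, Guttmann-Beck, Hassin, Khuller and Raghavachari [13] distinguished four variants. Each cluster has a given start and end, or two given ends in either order, or only a given start, or no given ends. The first variant contains the *stacker crane problem* (SCP), in which a shortest closed walk must traverse given arcs $(s_i,t_i)$, of length $l(s_i,t_i)$, in the given direction.

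The ratios proved in [13] are $21/11$, $9/5$, $37/14$ and $11/4$, respectively. They were lowered by Bao et al. [3] and by Kawasaki and Takazawa [15]. Overlapping clusters admit a 4-approximation [14], and SCP a $9/5$-approximation [10]. SCP can also be solved exactly on networks of fixed topology [9], and asymptotically optimally on random Euclidean inputs [21].

The ordinary TSP has a polynomial-time approximation scheme (PTAS) in Euclidean spaces of fixed dimension [1, 18], and in metrics of fixed doubling dimension [4, 20]. These schemes reroute the tour so that it enters each region only a few times. Prescribed directions rule this out, since they may force many units of net flow across a region. We know of no published PTAS for SCP or CTSP in these spaces. In this paper we prove the following.

**Theorem 1.1** *Fix $d$ and $\varepsilon>0$. For feasible instances of doubling dimension at most $d$, a randomized polynomial-time algorithm finds with high probability a solution of length at most $(1+\varepsilon)OPT$ to each of these problems:*

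*(a) SCP;*

*(b) CTSP in which any two clusters are disjoint or nested, and each cluster has an arbitrary list of permitted (start, end) pairs;*

*(c) CTSP with arbitrary overlapping clusters and unspecified ends.*

Part (b) includes all four variants of [13], in every normed space of fixed dimension. The exponent of the running time grows extremely fast with $d$ and $1/\varepsilon$.

We contract a short forest so that a spanner acquires bounded treewidth, as Klein [16] does for planar graphs. Undoing the contraction may be expensive for a directed tour, because the tour may push much flow through the contracted edges. A linear program gives a distribution of tours for which this flow vanishes on average. Our main contribution is a procedure that merges two such tours into one with nearly their average cost and average imbalance.

Several tools are adapted from earlier work. The removal of dense balls follows [4], and Lemma 3.1 is a random Whitney decomposition in the spirit of [17]. Rounding by a semidefinite random walk comes from discrepancy theory [2], and Lemma 2.4 uses the filling scheme of ergodic theory [8]. Lemma 6.1 adapts the minimum-excess technique of [5]. Dynamic programming over PQ-trees was applied to TSP in [7].

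**Outline of the paper:** Section 2 collects notation and four lemmas. Sections 3 and 4 develop the merging procedure, first for an imbalance located on a connected graph and then for one located on a forest. Section 5 solves a scheduling problem that generalizes SCP. Section 6 derives Theorem 1.1.

## 2 Preliminaries

We write $L(E)$ for the total length of a multiset of edges or arcs, and $MST(Z)$ for the length of a minimum spanning tree of $Z$. A metric has *doubling dimension* at most $d$ if every ball is covered by $2^d$ balls of half the radius. The letter $C$ denotes constants that depend only on $d$, while $C_\delta$ may also depend on $\delta$. Small parameters are reciprocals of sufficiently large integers. All constructions take randomized polynomial time when these parameters are fixed.

In Sections 2–4 all points lie in a finite set $X$ whose nonzero distances are between 1 and a polynomial in the input size. Section 5 arranges this.

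### 2.1 Doubling metrics

An *$r$-net* of a set is a maximal subset with pairwise distances greater than $r$. We use three known facts.

- **(F1)** An $r$-net of a set of diameter $R$ has at most $C(1+R/r)^d$ points [12].
- **(F2)** One can sample a partition into cells of diameter at most $r$ that splits any given set of diameter $\rho$ with probability at most $C\rho/r$ [12].
- **(F3)** On any set $Z$ one can construct a graph of length at most $C_\varepsilon MST(Z)$ that preserves distances within a factor $1+\varepsilon$ (a *spanner*) [11].

If $S$ is a set of edges on $X$, then $G/S$ is obtained from a graph $G$ by identifying the vertices of each component of $S$. Isolated points count as components.

**Lemma 2.1** *For every $\eta>0$ and every graph $G$ on $X$, one can find $S$ with $L(S)\le\eta L(G)$ such that $G/S$ has treewidth at most $C_\eta$.*

**Proof:** Choose $\delta$ small in terms of $\eta$, then $\theta$ small, then $Q$ large. Let $N_0=X$ and let $N_j$ be a $2^j$-net of $N_{j-1}$. Give each point of $N_{j-1}$ a parent in $N_j$ within distance $2^j$. An edge $e$ is *aligned* if its ends lie in $N_j$ whenever $2^j\le\delta l(e)$.

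To align $e$, take the largest $j\ge0$ with $2^j\le2\delta l(e)$, or $j=0$ if there is none. Replace $e$ by the path that climbs through parents to $N_j$, crosses by one edge, and descends. All edges of this path are aligned, and its parent edges have total length at most $8\delta l(e)$. Align every edge of $G$ and *mark* the parent edges.

In the current graph let $\lambda(v)$ be the length of the longest edge at $v$, and put
$$\Phi=\sum_v\lambda(v),\qquad \mu(x,r)=\sum_{v:\,l(x,v)\le r}\min(\lambda(v),r).$$
While $\mu(x,r)\ge Qr$ for some $x$ and some power of two $r$, take such a pair with $r$ least. By (F1),
$$\mu(x',r')\le CQr'\quad\text{for all }x'\text{ and all }r'\le8r.\tag{1}$$
By averaging, some ball about $x$ with radius in $[r,2r]$ has at most $CQ$ vertices with a neighbor outside. Call this set of vertices $B$. Set aside the graph induced by the ball, and delete its vertices outside $B$. Then align a minimum spanning tree of $B$ and add it, with all its edges marked. If it uses a deleted point, create a new vertex there.

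Joining $B$ to a $\theta r$-net shows that the added length is at most $C\theta Qr+C_\theta r\le\delta Qr$. By alignment and (F1), only $C_{\delta,\theta}$ vertices of the ball had $\lambda(v)\ge\theta r$. Hence $B$ contributed at most $Qr/2$ to $\mu(x,r)$, and $\Phi$ drops by at least $Qr/2-2\delta Qr\ge Qr/4$. There are thus polynomially many steps, and the marked edges have total length at most $C\delta L(G)$. Let $S$ consist of a minimum spanning tree on each class of original vertices joined by marked edges. Then $L(S)\le C\delta L(G)$.

Consider a graph that was set aside, or the final graph, and a set $Y$ of its vertices. Let $C_1$ be a large constant depending on $d$, and suppose $|Y|>C_1$. Take a smallest ball containing at least $|Y|/C_1$ points of $Y$. By (F1), its double contains at most half of $Y$. By (1), which holds at all scales in the final graph, an intermediate radius gives a separator of size $CQ$. Repeating this $C$ times leaves at most half of $Y$ in each component. A graph with such separators for all $Y$ has treewidth at most $CQ$ [19].

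Once the marked edges are contracted, each graph that was set aside meets the later ones in at most one vertex. Identifying $B$ raises its treewidth by at most one. The lemma follows. ■

### 2.2 Transportation

The *boundary* of an arc $(s,t)$ is the vector $1_t-1_s$. The boundary $\partial F$ of a multiset $F$ is the sum over its arcs. For a vector $b$ with sum zero, $W(b)$ is the least cost of a flow with boundary $b$. This is a norm, equal to $\max\langle\pi,b\rangle$ over 1-Lipschitz functions $\pi$. For integral $b$, it is attained by a multiset of arcs within the support of $b$.

An *element* $u$ consists of at most four points and at most two arcs between them. Its boundary is $b(u)$, and $\mathrm{size}(u)$ is the larger of 1 and its diameter. A *system* $P$ is a family of elements, with total boundary $b(P)$ and total size $w(P)$.

We often add auxiliary arcs, called *ghosts*, each as an element of its own. For signs $\xi_u=\pm1$, deleting the ghosts changes $W(\sum\xi_ub(u))$ by at most their length.

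**Lemma 2.2** *Suppose the boundary of a system $P$ is supported on $Z$. After adding opposite pairs of ghosts of total length at most $8\delta w(P)$, one can arrange the arcs into* curves. *Each curve is a walk with both ends in $Z$ (a* path*) or a closed walk (a* loop*). The arcs of any one curve inside any set of diameter $r$ have length at most $3r/\delta$.*

**Proof:** Start with any decomposition into such walks. As long as some subwalk has its ends within $\delta$ times its length, take a minimal one. Close it with a ghost and set it aside as a finished loop. Put the opposite ghost in its place. Arcs of length zero are omitted.

Removing a subwalk of length $\ell$ shortens the unfinished walks by at least $(1-\delta)\ell$ and costs at most $2\delta\ell$. This bounds the ghosts. In a resulting curve without its closing ghost, every proper subwalk with ends within distance $r$ has length at most $r/\delta$. The arcs inside a set of diameter $r$ therefore have length at most $r/\delta+2r$. ■

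**Lemma 2.3** *Let $b_i$ be vectors with sum zero, supported on $Z$, with $\|b_i\|_1\le f$. Let $\zeta_i$ be independent, with mean 0 and variance at most 1. Then*
$$\mathbb E\,W\Big(\sum\zeta_ib_i\Big)\le C\sqrt{f\cdot MST(Z)\sum W(b_i)}.$$

**Proof:** Route $b_i$ by an optimal flow $\phi_i$ in a spanner of $Z$ of stretch 2, so that $|\phi_i(e)|\le f$. The expectation is at most $\sum_e l(e)(\sum_i\phi_i(e)^2)^{1/2}$. Now apply the Cauchy–Schwarz inequality and (F3). ■

### 2.3 Signals

Consider finitely many *lines* and a time interval of length $r$. A *gate* is a product $I\times[t,t')$ of a set of lines and a subinterval. We are given disjoint gates of total area $\mathcal A>0$. We are also given finitely many *events*. An event is a set of lines at one instant, contained in a gate, and simultaneous events are disjoint.

A *signal* assigns to each line a real step function of time. A line may jump only at its events, and the jumps at each event must sum to zero. The values in an event thus have the same *mean* before and after it. The *deviation* of the event is the sum of the squared differences between these values and the mean, taken both before and after.

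**Lemma 2.4** *Suppose $m$ homogeneous linear conditions on signals are given, and each gate has at most $\mathcal A/(2mr)$ lines. One can construct a random signal $x$ that satisfies the conditions and is a linear combination of independent uniform signs, such that:*

*(i) every value has $\mathbb E x^2\le1$;*

*(ii) the integral of $\mathbb E x^2$ over the gates is at least $\mathcal A/40$;*

*(iii) the events of a gate with line set $I$ have expected total deviation at most $2|I|$.*

**Proof:** List the events and the endpoints of gates in order of time, as steps $1,\dots,n$. A signal is then a sequence of vectors $x_0,\dots,x_n$. Let $A_k$ average the coordinates in the event of step $k$, and let it be the identity at an endpoint. Let $\kappa_k(j)$ be the duration of state $k$ if line $j$ is then in a gate, and 0 otherwise. Squares of vectors are taken coordinatewise.

A *basic* signal is built from a state $i$ of positive duration. On each gate present at $i$, the vector $x_i$ takes one common value on at least half of the lines. All its other coordinates are zero. We put $x_k=A_kx_{k-1}$ for $k>i$, and $x_{k-1}=A_kx_k$ for $k\le i$.

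For a basic signal, the deviation of an event is the absolute change in the squared norm. Let $a$ and $a'$ be the squared norms on the lines of a gate before its first event and after its last. We claim that its total deviation is at most $a+a'$. If the gate is not present at $i$, the changes telescope. Otherwise let $a''$ be the squared norm at $i$. The sum over the gate is conserved, so $a,a'\ge a''/2$. The total deviation is $2a''-a-a'\le a+a'$. Hence (i) implies (iii) for any sum of basic signals with independent random signs.

Now maximize $\sum\langle\kappa,x^2\rangle$ subject to $\sum x^2\le1$, over finite families of basic signals satisfying the $m$ conditions. This is a convex problem in $\sum x^2$, and 0 is strictly feasible. By duality there is $\omega\ge0$, whose entries sum to the supremum, such that
$$\langle\omega,x^2\rangle\ge\langle\kappa,x^2\rangle\tag{2}$$
for each such basic signal. Suppose $\sum\omega<\mathcal A/32$.

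Define backwards, starting from zero,
$$s_k=\max\big(0,\;A_{k+1}s_{k+1}+\omega_k-\kappa_k/4\big).$$
Averaging preserves sums, so the entries with $s_k(j)>0$ have $\kappa$-weight at most $4\sum\omega$. Also $\langle A_ks,x^2\rangle\ge\langle s,(A_kx)^2\rangle$ for $s\ge0$. By induction, a basic signal built from state $i$ satisfies
$$\sum_{k\ge i}\langle\omega_k-\kappa_k/4,\,x_k^2\rangle\le\langle s_i,x_i^2\rangle .$$
Define $s'$ in the same way with time reversed. Call an entry *filled* if $s$ or $s'$ is positive there. The filled area is less than $\mathcal A/4$.

A gate is *good* at a state if at most half of its lines are filled. Good gates account for area more than $\mathcal A/2$. At some state $i$ of positive duration they therefore contain more than $\mathcal A/(2r)$ lines, so there are more than $m$ of them. Give each one an unknown value on its unfilled lines. Some nonzero choice of these values satisfies the $m$ conditions. The resulting basic signal has $\langle\omega,x^2\rangle\le\frac12\langle\kappa,x^2\rangle$ and $\langle\kappa,x^2\rangle>0$, contradicting (2).

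The supremum is thus at least $\mathcal A/32$. Finally, (i)–(iii) are linear constraints on the covariance of $x$ within the space of signals satisfying the conditions. We solve this semidefinite program approximately and factor its solution. The gap between 32 and 40 absorbs the numerical error, after scaling down slightly. ■

### 2.4 Jobs and plans

A *job* is a set of points with a cost in $[0,\infty]$ for each ordered pair $(s,t)$ of them, where $s=t$ is allowed. At least one cost is finite. There are $k$ jobs, and $D$ is the sum of their diameters.

A *schedule* selects an arc $(s,t)$ for each job and joins these arcs in a cyclic order by *links*. Its cost is the sum of the selected costs and the total length $A$ of the links.

A *plan* $F$ consists of one arc of finite cost for each job, and a multiset of *travel arcs*. Its cost $c(F)$ is the sum of the selected costs and the length of the travel arcs. It is *$S$-feasible* if $\partial F$ sums to zero on each component of $S$, and all job arcs lie in one component of the undirected graph $F\cup S$.

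An $S$-feasible plan yields a schedule of cost at most
$$c(F)+W(\partial F)+2L(S).\tag{3}$$
To see this, add an optimal flow with boundary $-\partial F$ and both orientations of $S$. Then shortcut an Euler tour of the component that contains the jobs.

## 3 Boundary on a connected graph

In this section we are given a system of size $w$ whose boundary is supported on a connected graph $T$. We seek signs such that $\sum\xi_ub(u)$ is cheap to transport, and the points where opposite signs meet are cheap to connect. The idea is to cut the system repeatedly into pieces whose boundary lies on few points. Pieces that carry little flow receive independent signs. The others hold fractional signs, which move towards $\pm1$ as the cutting proceeds.

A *piece* $P$ is a system whose arcs are arranged into curves. The ends of its paths are its *ports*. Its *mass* is $m(P)=W(b(P))$, and its *flux* is $f(P)=\|b(P)\|_1$. The mass is at most the length of the paths, and so at most $2w(P)$.

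### 3.1 Cutting into pieces

**Lemma 3.1** *For every $\delta$ there is $\Lambda$ with the following property. Let the ports of a piece $P$ lie in a nonempty set $Z$. One can randomly partition $P$ into* children, *and add ghosts to them, so that:*

*(a) Each child is a piece with ports in $Z$. Its loops are loops of $P$, and its paths are portions of curves of $P$ extended by ghosts.*

*(b) The length of the new ghosts, plus the sum of $l(v,Z)$ over the points $v$ common to elements of $P$ in different children, has expectation at most $C\delta w(P)$.*

*(c) An element $u$ with all its points within $\delta\,\mathrm{size}(u)$ of $Z$ forms a child of its own, of flux at most 4.*

*(d) Every other child $Q$ has a* scale *$r_Q$. It has diameter at most $r_Q$, at most $\Lambda$ ports, and $m(Q)\ge f(Q)r_Q/\Lambda$. Each element $u$ that it receives from $P$ has $\mathrm{size}(u)+l(u,Z)\ge r_Q/\Lambda$.*

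**Proof:** For an element as in (c), assign each of its points to a nearest point of $Z$. For any other element put $\rho(u)=\mathrm{size}(u)+l(u,Z)$. Every point $v$ of $u$ satisfies
$$l(v,Z)\le\rho(u)\le l(v,Z)+\mathrm{size}(u).$$
Divide the values of $\ln\rho$ into intervals of length $1/\delta$, with a uniformly random shift. This gives bands $(R/\Gamma,R]$, where $\Gamma=e^{1/\delta}$. Within each band, apply (F2) with diameter $R/\delta$ to one point of each element. The cells are the children, and their scale is $2R/\delta$. In these children, assign each point to the nearest point of a $(\delta R/\Gamma)$-net of $Z$.

In all cases a point $v$ of $u$ is within $2l(v,Z)+\delta\,\mathrm{size}(u)$ of its assigned point. Cut each curve wherever it changes child. Extend both ends of every resulting path to their assigned points by ghosts. This gives (a) and (c). Part (d) follows from (F1) and the separation of the net.

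For (b), fix a point $v$ and a number $a$. We claim that the elements of size at most $a$ containing $v$ are separated with probability at most $C\delta a/l(v,Z)$. If one of them is as in (c), then $l(v,Z)\le\delta a$ and the claim is trivial. Otherwise they fall into different bands with probability at most $\delta a/l(v,Z)$. In a common band $R\ge l(v,Z)$, and (F2) gives the claim.

Apply the claim at each point, with $a$ the largest size there. Apply it also at each transition between consecutive arcs of a curve, with $a$ the larger size of their two elements. At an end of a path of $P$ we have $l(v,Z)=0$. Each element is charged at most $C\delta$ times its size. ■

We choose parameters in this order:
$$H=\varepsilon^{-7},\quad\gamma=\frac\varepsilon H,\quad h=1+\frac{2H}\gamma,\quad\delta=\frac\gamma h,\quad\sigma\le\min(\gamma^2,\Lambda^{-2}),\quad\tau=\frac{\delta\sigma^5}{10\Lambda}.$$
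Let $f_h=4$. For $i=h-1,\dots,1$, put $p_i=\delta^2/f_{i+1}$, and take $f_i$ sufficiently large in terms of everything chosen before it. A piece at level $i$ is *thin* if its flux is at most $f_i$, and *thick* otherwise. Figure 1 describes the construction of the levels.

> **Algorithm Hierarchy**
>
> **Input:** A system whose boundary is supported on a connected graph $T$.
>
> **returns** Pieces at levels $1,\dots,h$.
>
> **Step 1.** Apply Lemmas 2.2 and 3.1 with $Z$ the vertex set of $T$. The children form level 1.
>
> **Step 2.** For $i=1,\dots,h-1$ and each thick piece $P$ at level $i$, sample each path of $P$ independently with probability $p_i$. Let $Z_P$ consist of the ports of $P$, a $\tau r_P$-net of its points, and the points of the sampled paths. Apply Lemma 3.1 to $P$ and $Z_P$. The children belong to level $i+1$.

*Figure 1: Algorithm Hierarchy*

Let $g$ be the total length of the ghosts created, and let $w^*=w+g$. The expected size grows by a factor at most $1+C\delta$ per level, so $\mathbb Eg\le C\gamma w$. By Lemma 3.1(d), the scales of the thick pieces at level $i$ sum to at most $2\Lambda w^*/f_i$. Since $f_i$ is large, these pieces satisfy
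$$\mathbb E\sum_P MST(Z_P)\le Cp_iw.\tag{4}$$

For a piece $P$ that is cut, let $\Delta(P)\ge0$ be the total mass of its children, plus the length of the new ghosts, minus $m(P)$. For $i\ge2$, let $\mathrm{loss}_i$ be the sum of three quantities:

- the size of the thin pieces at level $i$;
- the length of the loops that are cut in forming level $i$;
- $\sum\Delta(P)$ over the thick pieces at level $i-1$.

Thin pieces are not cut, a loop is cut at most once, and the terms $\Delta(P)$ telescope. Hence
$$\sum_i\mathrm{loss}_i\le Cw^*.\tag{5}$$

A thick piece at level $i+1$ is *light* if its flux is at most $f_i/(4\Lambda^2)$, and *heavy* otherwise.

**Lemma 3.2** *For $1\le i\le h-2$, the heavy pieces at level $i+1$ have total mass at most $C(\mathrm{loss}_{i+1}+\mathrm{loss}_{i+2}+g+\beta_i)$, where $\beta_i\ge0$ and $\mathbb E\beta_i\le C\delta w$.*

**Proof:** Fix a point $v_u$ in each element $u$ of a thick piece $P$ at level $i$. Call $u$ *bad* if at least $1/(\delta p_i)$ paths of $P$ come closer to $v_u$ than $Z_P$ does. The nearest $1/(\delta p_i)$ paths are then all unsampled, which has probability at most $\delta$. Let $\beta_i$ be the total size of the bad elements.

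Let $M$ be a heavy child of $P$. Call an element of $M$ *big* if its size is at least $r_M/(10\Lambda)$. As $Z_M$ contains a $\tau r_M$-net, each big element forms a thin piece at level $i+2$.

Consider the elements that $M$ received from $P$ and that are neither big nor bad. They are at distance at least $0.9r_M/\Lambda$ from $Z_P$. Take an $r_M/(2\Lambda)$-net of their points $v_u$. Each of these elements lies within $0.6r_M/\Lambda$ of a net point, so together they meet at most $C_\delta/p_i$ paths of $P$. By Lemma 2.2, their arcs on these paths, ghosts excepted, have length at most $C_\delta r_M/p_i$.

On the other hand $m(M)\ge f_ir_M/(4\Lambda^3)$, which is at least twice this length. Since $m(M)$ is at most the length of the paths of $M$, at least half of it is paid for by ghosts, cut loops, and arcs of big or bad elements. ■

### 3.2 One step of the random walk

Let $P$ be thick at level $i\le h-2$. Represent each grandchild and each thin child of $P$ by a shortest multiset of arcs with the same boundary, joining its ports. Add the reversals of the ghosts created in cutting $P$ and its children. These arcs have boundary $b(P)$ and length
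$$L_P=m(P)+\Delta(P)+\sum_M\Delta(M),$$
where $M$ ranges over the thick children. An arc is *regular* if it represents a thick grandchild whose parent is light. Put
$$e(P)=L_P-m(P)+L(\text{irregular arcs})+\sqrt\sigma\,L_P .$$
By Lemma 3.2, the thick pieces at level $i$ satisfy
$$\sum_Pe(P)\le C(\mathrm{loss}_{i+1}+\mathrm{loss}_{i+2}+g+\beta_i+\gamma w^*).\tag{6}$$

A thick child $Q$ of $M$ receives an element of size less than $\tau r_M/\delta$, by Lemma 3.1(c). Part (d) then gives
$$r_Q\le\sigma^5r_M.\tag{7}$$

**Lemma 3.3** *One can construct symmetric random variables $y_Q$, for the thick grandchildren $Q$ of $P$, such that $\mathbb Ey_Q^4\le3$,*
$$\mathbb E\,W\Big(\sum y_Qb(Q)\Big)\le Ce(P),\qquad\text{and}\qquad\sum m(Q)\,\mathbb Ey_Q^2\ge\frac{m(P)}{80}-Ce(P).$$

**Proof:** Write $e=e(P)$.

*Routes.* For a thick child $M$, the arcs representing its children and the reversed ghosts from cutting it have boundary $b(M)$. Split them into closed walks and $f(M)/2$ walks between ports, called *traversals*. Concatenate all traversals and remaining arcs into closed walks and $f(P)/2$ *routes*, which lead from the negative to the positive entries of $b(P)$.

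Regard an interior point of an arc as the corresponding convex combination of the unit vectors at its ends. A portion of a route from $z$ to $z'$ then has boundary $z'-z$, and $W(z'-z)$ is at most its length.

*Time.* Take a 1-Lipschitz $\pi$ with $\langle\pi,b(P)\rangle=m(P)$, and extend it linearly along arcs. Its values on $P$ lie in an interval of length $r_P$. For a route $j$ and a time $t$ with $\pi(\text{start})\le t\le\pi(\text{end})$, let $z_j(t)$ be the first point of the route where $\pi=t$. The pairs $(j,t)$ have total measure at least $m(P)$. The image of this measure on the routes is dominated by length.

*Gates.* The routes are the lines of Section 2.3. For each light child $M$, divide time into intervals of length $\sigma r_M$. The gate over such an interval consists of the routes $j$ for which $z_j(t)$ stays in one traversal of $M$ throughout its closure. These gates are disjoint.

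The times spent in one traversal form an interval, of which the gates miss at most $2\sigma r_M$. Moreover $\sum f(M)r_M\le\Lambda L_P$. Hence all pairs $(j,t)$, apart from measure $Ce$, lie in a gate and on a regular arc.

If the gates have area $\mathcal A<m(P)/2$, then $m(P)\le Ce$ and $y=0$ proves the lemma. Otherwise $\mathcal A\ge f_ir_P/(2\Lambda)$, and each gate has at most $f_i/(4\Lambda^2)\le\mathcal A/(2\Lambda r_P)$ lines.

*Events.* Divide each gate of $M$ into $\sigma^{-3}$ *slots* of duration $\sigma^4r_M$. By (F2), partition $X$ into cells of diameter at most $\sigma^3r_M$. At the start $t$ of a slot, take the routes of the gate for which $z_j(t)$ lies on an arc of length at most $\sigma^4r_M$. Group them by the cell containing the tail of that arc. The groups are the events.

Apply Lemma 2.4 with one condition for each port. The initial values of the routes starting there, or the final values of those ending there, must sum to zero. Let $x$ be the signal.

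Fix a port $v_Q$ of each thick child $Q$ of a light piece $M$. Associate with $Q$ the event of $M$ whose slot contains $\pi(v_Q)$ and whose cell contains $v_Q$. Let $y_Q$ be the mean of that event. Put $y_Q=0$ if there is no such event, or if the parent of $Q$ is heavy. Given the cells, $y_Q$ is a combination of independent signs with variance at most 1. It is therefore symmetric, and $\mathbb Ey_Q^4\le3$.

*Matched pairs.* Call $(j,t)$ *matched* if $z_j(t)$ lies on a regular arc, representing some $Q$, and the event associated with $Q$ contains $j$ and starts the slot of $t$. A pair in a gate and on a regular arc can be unmatched for three reasons.

1. The route starts the slot on an arc longer than $\sigma^4r_M$. Such an arc is irregular by (7), and it affects measure at most twice its length.
2. The time $t$ is within $\sigma^5r_M$ of an end of the slot. This affects measure at most $2\sigma\mathcal A$.
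3. The point $v_Q$ and the tail used to group $j$ lie in different cells. If the route has length $\ell$ during the slot, these points are within distance $3\ell$. The probability is at most $C\ell/(\sigma^3r_M)$, so the expected measure over all slots is at most $C\sigma L_P$.

Let $\nu$ be the image on the routes of the measure of the matched pairs. It is dominated by length, and its expected total is at least $L_P-Ce$.

*Estimates.* View $x$ as a step function along each route, jumping at the points $z_j(t)$ of its events, and as zero on the closed walks. View $y$ as the function equal to $y_Q$ on the arcs representing $Q$, and zero elsewhere. Lemma 2.4(iii) gives
$$\mathbb E\int(x-y)^2\,d\nu\le2\sigma^3\mathcal A.\tag{8}$$
Since $y^2\ge x^2/2-(x-y)^2$, parts (i) and (ii) yield
$$\sum m(Q)\mathbb Ey_Q^2\ge\mathbb E\int y^2\,d\nu\ge \frac{m(P)}{80}-Ce .$$

By (8) and (i), the integral of $|x-y|$ with respect to length has expectation at most $Ce$. It remains to bound $W$ for the boundary of the routes weighted by $x$. Sum by parts. The terms at the ports vanish by our conditions, leaving $-\sum(\text{jump})\,z_j(t)$ over all jumps.

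At an event of $M$ the jumps sum to zero, and the points $z_j(t)$ are within $3\sigma^3r_M$ of each other in the norm $W$. A gate with line set $I$ has at most $\sigma^{-3}|I|$ jumps, whose squares have expected sum at most $4|I|$. By the Cauchy–Schwarz inequality, its expected contribution is at most
$$3\sigma^3r_M\cdot2\sigma^{-3/2}|I|=6\sqrt\sigma\cdot\sigma r_M|I|.$$
The total over all gates is $6\sqrt\sigma\mathcal A\le Ce$. ■

### 3.3 Choosing the signs

**Theorem 3.4** *For every $\varepsilon>0$ there is a constant $K\ge1$ with the following property. Given a system of size $w$ whose boundary is supported on a connected graph $T$, one can construct random signs $\xi_u$ of mean zero and a connected graph $T'\supseteq T$. The graph $T'$ contains every point common to elements of opposite signs, and*
$$\mathbb E\Big[L(T')+W\Big(\sum\xi_ub(u)\Big)\Big]\le\varepsilon w+K\,L(T).$$

**Proof:** It suffices to prove this with $C\varepsilon$ in place of $\varepsilon$. Run Algorithm Hierarchy. By (5), for some $i_0$ the losses at levels $i_0+1,\dots,i_0+2H$ sum to at most $C\gamma w^*$. Discard all later levels. The *final* pieces are the thin pieces and the pieces at the last remaining level.

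There are $H$ rounds, at levels $i_0,i_0+2,\dots,i_0+2H-2$. Let $e_j$ be the sum of $e(P)$ over the thick pieces at level $i_0+2j$. By (6), $\mathbb E\sum_j e_j\le CH\gamma w=C\varepsilon w$.

Give each piece a value $a_P\in[-1,1]$, starting with 0 at level 1. Children inherit the value of their parent, with one exception. In a round, if $P$ is thick and $|a_P|\le1-\varepsilon$, its thick grandchildren receive
$$a_Q=a_P+\varepsilon^3\bar y_Q.$$
Here $\bar y_Q$ is the variable of Lemma 3.3, clipped to $[-\varepsilon^{-2},\varepsilon^{-2}]$. The bound on the fourth moment gives $\mathbb E|y_Q-\bar y_Q|\le3\varepsilon^6$ and $\mathbb E\bar y_Q^2\ge\mathbb Ey_Q^2-3\varepsilon^4$.

Each final piece $Q$ then independently takes a sign $\xi_Q$ of mean $a_Q$, shared by all its elements. The values form a martingale, so $\mathbb E\xi_u=0$.

Let $\Phi_j=\sum m(P)(1-a_P^2)$ over the thick pieces at level $i_0+2j$. Pieces with $|a_P|>1-\varepsilon$ contribute at most $4\varepsilon w^*$. For a fixed hierarchy, Lemma 3.3 therefore gives
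$$\mathbb E\Phi_{j+1}\le(1-\varepsilon^6/80)\,\mathbb E\Phi_j+C\varepsilon^7w^*+Ce_j .$$
Since $H=\varepsilon^{-7}$, we obtain $\mathbb E\Phi_H\le C\varepsilon w$ overall.

Now telescope along the hierarchy. Up to a vector of norm at most $2g$ due to the ghosts,
$$\sum_u\xi_ub(u)=\sum_Q(a_Q-a_{\mathrm{parent}(Q)})\,b(Q)+\sum_{Q\text{ final}}(\xi_Q-a_Q)\,b(Q).$$
We bound the expected norm of each part.

- The first sum contributes at most $C\,\mathbb E\sum e_j+CH\varepsilon^9w\le C\varepsilon w$.
- The thick final pieces contribute at most $\mathbb E\Phi_H$, because $\mathbb E|\xi_Q-a_Q|=1-a_Q^2$ for a given $a_Q$.
- The thin pieces at level $i+1\ge2$ contribute at most $C\sqrt{f_{i+1}p_i}\,w=C\delta w$. This follows from Lemma 2.3 on each $Z_P$, from (4), and from the Cauchy–Schwarz inequality. The sum over all levels is at most $C\gamma w$.
- The thin pieces at level 1 contribute at most $C\sqrt{f_1L(T)w}\le\varepsilon w+Cf_1L(T)/\varepsilon$.

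Let $T'$ consist of $T$, minimum spanning trees of the sets $Z_P$, and the connections counted in Lemma 3.1(b). It is connected because $Z_P$ contains the ports of $P$, which lie in the set used to cut its parent. Elements of opposite signs were separated by some application of Lemma 3.1, so their common points lie on $T'$. Finally, $\mathbb EL(T')\le L(T)+C\gamma w$. ■

## 4 Boundary on a forest

In this section we merge two $S$-feasible plans $F^+$ and $F^-$. Connecting all components of $S$ may be too expensive, so Theorem 3.4 does not apply directly. We divide the difference of the plans into parts, each with its own short connected graph.

Form a system as follows. Each job gives an element holding its arc in $F^+$ and the reversal of its arc in $F^-$. Each travel arc of $F^+$ is an element, and so is each reversed travel arc of $F^-$. Each edge of $S$ is an element without arcs. The size of the system is
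$$w\le c(F^+)+c(F^-)+D+k+L(S).$$
Signs $\xi$ define a plan $F^\xi$ that follows $F^+$ on positive elements and $F^-$ on negative ones. With $\bar b=(\partial F^++\partial F^-)/2$, we have
$$\partial F^\xi=\bar b+\tfrac12\sum\xi_ub(u).\tag{9}$$

Take $K$ from Theorem 3.4 and a new parameter $\delta\le\varepsilon/K$. A probability $p$ will be chosen among the numbers $2^{-i}\delta^{d+3}$, $1\le i\le\delta^{-4}$. Fix an integer $q$ with $(1-p)^{\delta q/3}\le\delta$ for all these choices, and put $w_1=w+qL(S)$.

*Loops.* Route the negative of the system's boundary on a spanning forest of $S$. Add the remainders of this flow modulo $q$ as ghosts, of length at most $qL(S)$. The boundary is now divisible by $q$. Cancel it by an optimal flow with multiplicities divisible by $q$. Its arcs are added as *virtual* elements, and parallel ones form a *bundle*.

The system now has boundary zero and size at most $Cw_1$. Arrange it into loops by Lemma 2.2, and give each loop a base point. A loop has *class* $j$ if its length is in $(10^{j-1},10^j]$. Put $R_j=10^j/\delta^2$.

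*Roots.* Sample each loop independently with probability $p$. Suppose a sampled loop of class $j$ has its base within $5R_j$ of a point on a sampled loop of higher class. Then attach it to one such point by an edge. Otherwise it is a *root*. By summing a geometric series, all loops that lead through attachments to a loop of class $j$ lie within $0.7R_j$ of its base, as does that loop itself.

The *centers* of class $j$ are a $0.3R_j$-net of the bases of the roots of class $j$. By (F1), every point is within $2R_j$ of at most $C$ of them.

*Parts.* Figure 2 describes the division. A ball *splits* a set if it contains some but not all of its points. A fixed set of diameter $\rho\le2R_j$ is split by at most $C\rho/R_j$ balls of class $j$ or higher, in expectation.

> **Algorithm Divide**
>
> **Input:** The system and the centers.
>
> **returns** A partition into parts.
>
> **Step 1.** For each center $o$, in order of increasing class $j$:
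>
> (a) Draw $\theta\in[0,1]$ with $\Pr[\theta\le t]=t^{d+1}$. Remove the remaining elements that lie entirely in the ball of radius $(2-\theta)R_j$ about $o$. They form the part of $o$.
>
> (b) Join $o$ to every point of a $\delta\theta R_j$-net of the ball. Join each point shared by the part and a remaining element to its nearest net point. Call this graph $Y_o$.
>
> (c) Add the edges of $Y_o$ and the point $o$ to the remaining system, as elements without arcs.
>
> **Step 2.** The elements that are left form the *last part*.

*Figure 2: Algorithm Divide*

**Lemma 4.1** *The elements added by Algorithm Divide have expected total size at most $C\delta w_1$.*

**Proof:** The values $R_j$ of all centers have expected sum at most $Cpw_1/\delta^2$. Since $\mathbb E\theta^{-d}=d+1$, the net of a ball is joined to its center at expected cost at most $C\delta^{-d}R_j$. These costs total at most $C\delta w_1$.

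Charge the edge at a shared point to a remaining element that contains this point. Such an element is split by the ball, and is charged at most $4\delta\theta R_j$. Let its size be $a$. The classes with $R_j\le a$ charge it at most $C\delta a$ in total.

Suppose $R_j>a$. The element is removed when $\theta$ is at most some threshold $\theta_0$, and can be split only when $\theta_0<\theta\le\theta_0+a/R_j$. If $\theta_0\ge1$ there is no charge. Otherwise the expected charge is at most
$$C\delta a\big(\max(\theta_0,0)+a/R_j\big)^{d+1}\le C\delta a\big(\Pr[\text{this ball removes it}]+a/R_j\big).$$
An element is removed only once, so its total expected charge is at most $C\delta a$. The same holds for added elements. Their expected size $y$ thus satisfies $y\le C\delta(w_1+y)$, which proves the lemma. ■

Call a bundle *anchored* if one of its arcs is on a sampled loop. A loop contains at most $3/\delta$ arcs of a bundle, so a bundle fails to be anchored with probability at most $\delta$. All arcs of a bundle go to the same part.

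**Lemma 4.2** *The last part has no anchored bundle. For each center $o$ there is a connected graph $T_o\supseteq Y_o$ that contains the ends of the anchored bundles in its part, and $\mathbb E\sum L(T_o)\le C\delta w_1$.*

**Proof:** A sampled loop whose root has class $j$ lies within $R_j$ of a center of class $j$. Its virtual arcs are therefore removed by a ball of class at most $j$. This proves the first claim.

Suppose the ball of a center $o$ of class $j$ removes an anchored bundle. Follow the attachments from its sampled loop to the first loop of class at least $j$, which exists by the preceding paragraph. That loop has a point within $2.7R_j$ of $o$. Since $o$ is the base of a root, its class is exactly $j$. Add to $Y_o$ the loops and attachments of this chain, and an edge from its last loop to $o$. Doing so for all bundles, without repetitions, gives $T_o$.

A loop of class $i$ costs at most $CR_i$ in each $T_o$ that uses it. The ball of $o$ then has class at least $i$, and removes an arc inside the $0.7R_i$-neighborhood of the loop's base. At most one such ball contains the whole neighborhood, and in expectation at most $C$ balls split it. The expected total cost is at most $Cpw_1/\delta^2$. ■

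**Lemma 4.3** *For one of the choices of $p$, ghosts of expected length at most $C\delta w_1$ can be added to the parts so that each part has boundary zero.*

**Proof:** We give each loop a *home* part. For every arc outside the home of its loop, we add its reversal to its own part and a copy of it to the home. It remains to bound the length of these stray arcs.

Consider a loop of length $\ell$ and class $j$. Its *halo* is the set of points of the elements of size at most $\ell/\delta$ that have an arc on it. An arc of the loop in a larger element $u$ has length at most $\delta\,\mathrm{size}(u)$. All such arcs have total length at most $C\delta w_1$.

The halo has diameter at most $3\ell/\delta$. It is thus split by a ball of class at least $j$ with probability at most $C\delta$, and in that case we count the whole loop as stray. The home is the part of the first ball of class at least $j$ that contains the halo, or the last part if there is none.

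Every other stray arc was removed by a ball of lower class than its loop. For a loop of length $\ell$ and class $j$, let $n$ be the number of loops of higher class that come within $5R_j$ of its base. It is a root with probability $p(1-p)^n$. By Lemma 2.2, its ball takes length at most $12R_j/\delta$ from each of these $n$ loops. The expected total is at most
$$C\delta^{-3}\sum_{\text{loops}}\ell\cdot pn\,e^{-pn}.$$
For fixed $n$, the sum of $pne^{-pn}$ over the $\delta^{-4}$ choices of $p$ is bounded by an absolute constant. The choice that minimizes the displayed sum therefore gives at most $C\delta w_1$. ■

Add these ghosts, delete the anchored bundles, and regard the other virtual arcs as ghosts. The boundary of the part of $o$ is now supported on $T_o$. Apply Theorem 3.4 to this part, obtaining signs and a graph $T'_o$. Give the whole last part one uniformly random sign. The ghosts have expected length at most $qL(S)+C\delta w_1$, and $K\delta\le\varepsilon$. Summing over the original elements, we get
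$$\mathbb E\Big[\sum_oL(T'_o)+W\Big(\sum\xi_ub(u)\Big)\Big]\le C\varepsilon w+Cq\,L(S).\tag{10}$$

**Lemma 4.4** *The job arcs of $F^\xi$ lie in one component of $F^\xi\cup S\cup\bigcup_oT'_o$.*

**Proof:** Ignore ghosts and virtual arcs. An original element has a positive and a negative version, namely its contributions to $F^+\cup S$ and $F^-\cup S$. The two versions of an element added by Algorithm Divide coincide. Call the job elements *terminals*.

We prove the following by induction on the number of remaining balls. If the terminals of the remaining system are connected under both constant choices of sign, then they are connected under $\xi$ once the graphs $T'_o$ of these balls are added. With no balls left, $\xi$ is constant and the claim holds.

Let $P$ be the part of the next center $o$. Let $P'$ be the system left after it, including $Y_o$. If both contain terminals, make the point $o$ a terminal of $P'$. Every path between $P$ and $P'$ meets $Y_o$. Hence $P'$ satisfies the hypothesis, and so the conclusion.

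Take a terminal $u$ of $P$, say of positive sign. Follow paths from $u$ to the other terminals in the all-positive graph. Until such a path meets $T'_o$, it uses only positive elements of $P$, and so it is present under $\xi$. Thus $u$ is connected either to all other terminals or to $T'_o$. As $T'_o$ is connected and contains $Y_o$, the induction is complete. ■

**Theorem 4.5** *For every $\varepsilon>0$ there is a constant $K'$ such that any two $S$-feasible plans $F^+,F^-$ can be merged into a random $S$-feasible plan $F$ with*
$$\mathbb E\big[c(F)+W(\partial F-\bar b)\big]\le\big(\tfrac12+\varepsilon\big)\big(c(F^+)+c(F^-)\big)+\varepsilon(D+k)+K'L(S).$$

**Proof:** Route $\bar b$ on a spanning forest of $S$ and round the flow to integers. Its boundary $b'$ is integral, sums to zero on each component of $S$, and satisfies $W(b'-\bar b)\le L(S)$.

Obtain $F$ from $F^\xi$ by adding both orientations of all graphs $T'_o$, and an optimal flow with boundary $b'-\partial F^\xi$. By Lemma 4.4, $F$ is $S$-feasible. The signs have mean zero, so $\mathbb Ec(F^\xi)$ is the average of $c(F^+)$ and $c(F^-)$. The bound follows from (9) and (10), after rescaling $\varepsilon$. ■

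## 5 Scheduling jobs

In this section we find a nearly optimal schedule. We first normalize the instance.

Subtract from the costs of each job their minimum. Let $U$ be $D$ plus the length of a minimum spanning tree on one point from each job. Then $OPT\le2U$, and every schedule has $U\le A+3D$. It therefore suffices to find a schedule of cost $OPT+C\varepsilon U$. The case $U=0$ is trivial.

Move all points to an $(\varepsilon U/k)$-net, and scale so that $U=k/\varepsilon$. Nonzero distances now lie between 1 and $CU$. Next, move the points of each job to a net of that job whose spacing is $\varepsilon$ times its diameter. A pair receives the least cost of the pairs moved to it. These changes cost at most $C\varepsilon U$ in either direction. Each job now has at most $n_0=C_\varepsilon$ points.

Let $G$ be a $(1+\varepsilon)$-spanner of all points, together with a clique on each job. By (F3), $L(G)\le C_\varepsilon U$.

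We define constants $\mu_0=1<\mu_1<\dots<\mu_{1/\varepsilon}$. Given $\mu_i$, choose a constant $N_i=2^{m_i}\ge2$ such that
$$(2\mu_iL(G)+n_0^2D)/\sqrt{N_i}\le\varepsilon U.\tag{11}$$
Let $K_i=2+m_iK'$, where $K'$ is the constant of Theorem 4.5 for accuracy $\varepsilon/m_i$. Take $\mu_{i+1}\ge K_iN_i/\varepsilon$. Finally, choose a constant $\eta$ with $K_i\eta L(G)\le\varepsilon U$ for all $i<1/\varepsilon$. Figure 3 describes the algorithm.

> **Algorithm Schedule**
>
> **Input:** A normalized set of jobs.
>
> **returns** A schedule.
>
> **Step 1.** Apply Lemma 2.1 to $G$ and $\eta$, obtaining $S_0$.
>
> **Step 2.** Consider the $S_0$-feasible plans that travel on $G$ and use each travel arc at most $k$ times. Find a distribution on them that minimizes $\mathbb Ec(F)$ subject to $\mathbb E\,\partial F=0$.
>
> **Step 3.** Choose $i<1/\varepsilon$ to minimize the expected length of the travel arcs with multiplicity in $(\mu_i,\mu_{i+1}]$.
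>
> **Step 4.** Draw $N_i$ independent plans. Delete from each the travel arcs of multiplicity above $\mu_{i+1}$. Let $S$ be $S_0$ together with the edges underlying the deleted arcs.
>
> **Step 5.** Merge the plans in pairs by Theorem 4.5, with accuracy $\varepsilon/m_i$, until one remains. Convert it to a schedule as in (3).

*Figure 3: Algorithm Schedule*

**Theorem 5.1** *Fix $d$ and $\varepsilon>0$. For jobs in a metric of doubling dimension at most $d$, a randomized polynomial-time algorithm finds a schedule. With high probability, its cost is at most $c+\varepsilon(A+D)$ for every schedule of cost $c$ and link length $A$.*

**Proof:** Step 2 is a linear program with polynomially many constraints. Separating its dual means minimizing $c(F)+\langle\pi,\partial F\rangle$ over the allowed plans, for a given vector $\pi$.

This is done by dynamic programming on a tree decomposition of $G/S_0$ of constant width. Each job is a clique and so lies in a bag. A state records the net degree of each vertex of the bag, and the partition of the bag into components. It also records which components contain job arcs, and whether such a component has already been completed. There are polynomially many states. The ellipsoid method therefore gives an optimal distribution of polynomial support.

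An optimal schedule routed on the spanner is an allowed plan with boundary zero. Hence the optimal value $c^*$ is at most $OPT+C\varepsilon U\le3U$.

Split a random plan as $F=F_1+F_2+F_3$. Here $F_2$ contains the travel arcs of multiplicity in $(\mu_i,\mu_{i+1}]$, and $F_3$ those of higher multiplicity. Step 3 ensures $\mathbb EL(F_2)\le3\varepsilon U$. The plans of Step 4 are $S$-feasible, and
$$K_i\,\mathbb EL(S)\le K_i\eta L(G)+3K_iN_iU/\mu_{i+1}\le4\varepsilon U.$$

Let $b^*$ be their average boundary. By (11), the sample average of $\partial F_1$ differs from $\mathbb E\,\partial F_1$ by a vector of expected norm at most $\varepsilon U$. Since $\mathbb E\,\partial F_1=-\mathbb E\,\partial(F_2+F_3)$,
$$\mathbb EW(b^*)\le\varepsilon U+2\,\mathbb EL(F_2)+\mathbb EL(F_3).$$

After $j$ rounds of merging, consider $c(F)+W(\partial F-b_F)$, where $b_F$ is the average boundary of the samples merged into $F$. Let $a_j$ be its expected average over the current plans. Then $a_0=c^*-\mathbb EL(F_3)$, and Theorem 4.5 gives
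$$a_{j+1}\le(1+2\varepsilon/m_i)\,a_j+C\varepsilon U/m_i+K'\,\mathbb EL(S).$$
By (3), the expected cost of the output is at most
$$a_{m_i}+\mathbb EW(b^*)+2\,\mathbb EL(S)\le OPT+C\varepsilon U.$$
Apply Markov's inequality to the excess over $OPT$, keep the best of several runs, and rescale $\varepsilon$. ■

## 6 Clustered tours

In this section each cluster becomes a job, whose costs are the lengths of paths computed recursively. With deep nesting, the errors of Theorem 5.1 could accumulate, so we first sharpen that bound.

An *open schedule* from $s$ to $t$ performs the jobs in a linear order. It begins with a link from $s$ and ends with a link to $t$. We repeat each call to Theorem 5.1 often enough that all calls succeed with high probability.

**Lemma 6.1** *One can find an open schedule from $s$ to $t$ whose cost is at most $c+\varepsilon(A+D-l(s,t))$ for every such schedule of cost $c$ and link length $A$.*

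**Proof:** Add a job whose only arc is $(t,s)$, of cost zero. Since $l(s,t)\le A+D$, Theorem 5.1 solves open instances with error $\frac\varepsilon2(A+D)$. Instances with at most one job are solved exactly.

Let $\pi(v)=\min(l(s,v),l(s,t))$. A *state* consists of a point and a set of jobs. The set must consist of all jobs on which $\pi$ stays below some threshold, and at most one more job. There are polynomially many states. For any two states with nested sets, solve the open instance on the difference of the sets, between the two points. Return the cheapest concatenation leading from $(s,\emptyset)$ to $(t,\text{all jobs})$.

For the analysis fix a schedule, and call its jobs and links *items*. The size of an item is its diameter, and its interval is the convex hull of its values of $\pi$. Consecutive intervals intersect, and together they cover $[0,l(s,t)]$. An item is *exposed* if its interval contains a value that lies in no other interval. All earlier items then lie below that value and all later items above it. So the schedule is in a state at both ends of every exposed item.

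Cut the schedule at these places. The exposed items are solved exactly. The error on the rest is at most $\varepsilon/2$ times the total size of the unexposed items.

Let $n(z)$ be the number of intervals containing $z$. The intervals of the unexposed items have total length at most $\int_{n\ge2}n\le2\int(n-1)$. Moreover,
$$A+D-l(s,t)=\int(n-1)+\sum_{\text{items}}(\text{size}-\text{length of interval}),$$
and every term of the sum is nonnegative. The unexposed items therefore have total size at most $2(A+D-l(s,t))$. ■

**Proof of Theorem 1.1:** For (a), make each given arc a job with that single choice. An optimal solution has $A+D=OPT$, so Theorem 5.1 applies.

For (b) and (c) we use a rooted tree whose leaves are the vertices. The children of a *P-node* may be ordered arbitrarily. The children of a *Q-node* have a given order, which may be reversed.

In case (b), take the inclusion tree of the clusters, with root $V$, only P-nodes, and the given lists. In case (c), fix a vertex and replace each cluster containing it by its complement, which does not change the feasible tours. Booth and Lueker [6] construct in polynomial time a tree whose leaf orders are exactly those in which every cluster is an interval. In both cases, the feasible tours are the closures of the admissible leaf orders.

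For a path $P$ from $s$ to $t$, put
$$\varphi(P)=\max_{v\in P}\big(l(s,v)+l(v,t)\big),\qquad \mathrm{ex}(P)=2L(P)-l(s,t)-\varphi(P).$$
By the triangle inequality, $\varphi(P)$ is at least the diameter of $P$. Working upwards, we store for each node and each pair $(s,t)$ an admissible path through its leaves, if one exists. We maintain that its length is at most $L(P)+\varepsilon\,\mathrm{ex}(P)$ for every admissible path $P$ from $s$ to $t$.

Each child of a node is a job, with the stored lengths as costs. At a Q-node, combine the children optimally by a shortest-path computation in each of the two orders.

At a P-node, enumerate the end of the first child and the start of the last. Also enumerate at most one further child together with its pair of ends, and reduce this child to a job on those two points with that single arc. Apply Lemma 6.1 to the children between the first and the last, and keep the best result. Discard pairs $(s,t)$ that are not on the node's list.

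To verify the bound, let $P$ traverse the children by paths $P_1,\dots,P_r$, joined by links of total length $A$. Let $l_i$ be the distance between the ends of $P_i$. Let $P_j$ contain a vertex attaining $\varphi(P)$. Then
$$\varphi(P)\le A+\varphi(P_j)+\sum_{i\ne j}l_i,$$
and consequently
$$\mathrm{ex}(P)-\sum_i\mathrm{ex}(P_i)\ \ge\ A+l_j+\sum_{i\ne j}\varphi(P_i)-l(s,t)\ \ge\ 0.\tag{12}$$
This settles Q-nodes.

At a P-node, consider the enumeration that agrees with $P$ and reduces child $j$, unless that child is first or last. Each job $i\ne j$ has diameter at most $\varphi(P_i)$, and the reduced job has diameter $l_j$. The two endpoints of the open instance are at distance at least $l(s,t)-l_1-l_r$. So the error in Lemma 6.1 is at most $\varepsilon$ times the middle expression of (12). Adding the errors of the children gives the required bound.

At the root, close each stored path and return the shortest tour. Since $\mathrm{ex}(P)\le2L(P)$, its length is at most $(1+2\varepsilon)OPT$. Rescaling $\varepsilon$ completes the proof. ■
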